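# Gradient Perturbation Revisited: Pure Privacy from Gaussian Noise in Smooth Convex Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected gradient descent with Gaussian noise is the standard method for convex learning under $(\epsilon,\delta)$ differential privacy (DP). Xue, Yang, Huai and Wang proved it optimal for pairwise losses and left open whether the result extends to $\epsilon$-DP. We show that the noise need not be changed. For smooth convex losses on a bounded convex set, a single iterate is already $\epsilon$-DP, with a near-optimal parameter, when the other iterates are hidden.

Let $T$ be the number of steps, $\sigma$ the noise level and $a$ the sensitivity of a step. Let $R$ bound the diameter, the step length and $\sigma\sqrt d$, and put $\xi=aR/\sigma^2$. For arbitrary nonexpansive steps we prove $\epsilon=O(\xi\log(eS))$ at $\delta=0$, where $S\approx\min\{T,R/a,R^2/\sigma^2\}$. For $\xi\le1$ and small $\delta$, we improve the known time-uniform bound $O(\sqrt{\xi\log(1/\delta)})$ to $O(\xi\log\log(1/\delta))$. When $a$ and $\sigma$ are small compared with $R$, our bounds give the worst-case privacy up to constants, both at $\delta=0$ and for small $\delta$ with $\sqrt\delta\lesssim\epsilon\lesssim\log(1/\delta)$.

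The factor $\log S$ disappears if all steps use the same loss, the step size is small and $T\le R^2/(\sigma^2d)$. As a result, for $G$-Lipschitz, $\beta$-smooth convex pairwise losses on $n$ records in dimension $d$, a uniformly random iterate is $\epsilon$-DP with population error $O\big(GR(\frac1{\sqrt n}+\frac{d\log(e+\beta R/G)}{n\epsilon})\big)$. This is **optimal** when $\beta R/G=O(1)$.

## 1 Introduction

In *pairwise learning*, the loss of a model is measured on two records at a time. Metric learning and AUC maximization are the standard examples, and both are often applied to sensitive data. [Huai *et al.*, 2020; Yang *et al.*, 2021] gave early utility guarantees for such problems under differential privacy [Dwork *et al.*, 2006]. For smooth convex losses, [Xue *et al.*, 2021] then obtained the optimal population errors: $O(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon})$ under $(\epsilon,\delta)$-DP and $O(\frac1{\sqrt n}+\frac d{n\epsilon})$ under $\epsilon$-DP.

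For the first rate, it suffices to add Gaussian noise to every step of projected gradient descent (their Algorithm 2). They leave open whether this extends to $\epsilon$-DP, and they reach the second rate by splitting the data into epochs and adding Laplace noise after each one.

The obstacle is not specific to pairs. The Gaussian mechanism is not $\epsilon$-DP for any $\epsilon$, and pure guarantees add up linearly over the steps. Hiding the intermediate iterates gives bounds that stop growing with time [Altschuler and Talwar, 2022; Bok *et al.*, 2024], but these bounds still diverge as $\delta\to0$. This leads to our question.

*How private is one iterate of Gaussian gradient perturbation as $\delta\to0$? In particular, can it be $\epsilon$-DP and have optimal population error?*

Table 1 summarizes the answers. All of them concern bounded convex domains and the release of one iterate.

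- We first allow arbitrary nonexpansive steps that may change over time. The last iterate is $\epsilon$-DP with a parameter that is bounded uniformly in $T$ (Theorem 1). The same proof gives a bound for $\delta>0$. A lower bound matches both, logarithms included, in the range stated in Theorem 2.
- We then consider a fixed smooth convex loss. With small steps and $T\le R^2/(\sigma^2d)$, the logarithm of the horizon can be replaced by $\log(e+\beta R/G)$ (Theorem 3). Consequently, Gaussian gradient perturbation that returns a random iterate attains the optimal $\epsilon$-DP population error up to this factor (Theorem 4).

| Method | Steps | $\epsilon$ for small $\delta>0$ | $\epsilon$ for $\delta=0$ |
|---|---|---|---|
| Composition, as in [Xue *et al.*, 2021] | any | unbounded in $T$ | – |
| [Altschuler and Talwar, 2022; Bok *et al.*, 2024] | smooth convex losses | $O(\sqrt{\xi\log\frac1\delta})$ | – |
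| This paper | nonexpansive, any $T$ | $O(\xi\log\log\frac1\delta)$ | $O(\xi\log(eS))$ |
| This paper | fixed smooth convex loss, small steps, $T\le\frac{R^2}{\sigma^2d}$ | as for $\delta=0$ | $O(\xi\log(e+\frac{\beta R}G))$ |

Table 1: Privacy of the last iterate under Assumption 1 when $\xi=aR/\sigma^2\le1$. The horizon $S$ is defined in (2). Pointwise losses are a special case of pairwise losses, so the results cover them as well.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal C\subset\mathbb R^d$ is compact and convex, and $\Pi$ is the projection onto $\mathcal C$. Logarithms are natural. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants only.

**Definition 1** ([Dwork *et al.*, 2006]). Random variables $X,X'$ are *$(\epsilon,\delta)$-close* if $\Pr(X\in A)\le e^\epsilon\Pr(X'\in A)+\delta$ for every measurable $A$, and the same holds with $X$ and $X'$ exchanged. An algorithm is $(\epsilon,\delta)$-DP if its outputs on any two datasets that differ in one record are $(\epsilon,\delta)$-close. The case $\delta=0$ is called $\epsilon$-DP, or pure DP.

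For a pairwise loss $\ell$ and a dataset $D=(z_1,\dots,z_n)$ with $n\ge2$, the empirical and population risks are
$$L(w;D)=\frac1{n(n-1)}\sum_{i\ne j}\ell(w;z_i,z_j),\qquad L_{\mathcal P}(w)=\mathbb E\,\ell(w;z,z'),$$
where $z,z'$ are independent draws from $\mathcal P$. The population error is $\mathrm{Err}_{\mathcal P}(w)=L_{\mathcal P}(w)-\min_{\mathcal C}L_{\mathcal P}$.

**Definition 2.** The *noisy iteration* with maps $\phi_1,\dots,\phi_T:\mathcal C\to\mathbb R^d$ and starting point $w_0\in\mathcal C$ is
$$w_t=\Pi\big(\phi_t(w_{t-1})+\zeta_t\big),\qquad \zeta_t\sim\mathcal N(0,\sigma^2I_d)\text{ independent}.\tag{1}$$
The *lag* of step $t$ is $T-t+1$.

**Example: gradient perturbation.** Let $\ell$ be convex and $\beta$-smooth in $w$, with gradients of norm at most $G$ on $\mathcal C$. For $\eta\le2/\beta$, the map $\phi(w)=w-\eta\nabla L(w;D)$ is 1-Lipschitz [Hardt *et al.*, 2016] and moves each point by at most $\eta G$. A record occurs in a $2/n$ fraction of the pairs, so replacing it changes $\phi(w)$ by at most $a=4\eta G/n$. For logistic metric learning and AUC maximization with unit-norm features and parameters, $G$, $\beta$ and the diameter can be taken to be absolute constants.

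## 3 Time-Varying Case

We compare two noisy iterations $w_t$ and $w_t'$ with maps $\phi_t$ and $\phi_t'$ and a common starting point.

**Assumption 1:** The diameter of $\mathcal C$ and $\sigma\sqrt d$ are at most $R$. All maps $\phi_t,\phi'_t$ are 1-Lipschitz and move each point by at most $R$. For some $a>0$, $\|\phi_t(w)-\phi_t'(w)\|\le a$ for all $t$ and $w$.

Our approach is to follow a test function backwards in time. A *test function* is a measurable $f:\mathcal C\to\mathbb R$ that lies between two positive constants. Its *oscillation* is $\log(\sup f/\inf f)$. Define
$$u_0=f,\qquad U_s(m)=\mathbb E\,u_{s-1}(\Pi(m+\zeta)),\qquad u_s=U_s\circ\phi_{T-s+1},$$
so that $u_s(w)=\mathbb E[f(w_T)\mid w_{T-s}=w]$. Let $\mathcal C^+$ be the set of points within distance $R$ of $\mathcal C$. All our privacy guarantees rest on the next lemma, whose first bound does not depend on $f$.

**Lemma 1.** *Under Assumption 1, let $f$ have oscillation at most $M$. For $1\le s\le T$, the function $\sigma^2\log U_s$ is $k_s$-Lipschitz on $\mathcal C^+$, where*
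$$k_s=\min\big\{9R/s,\ \sigma\sqrt{2M/s}\big\}.$$

Thus the step at lag $s$ costs at most $9aR/(\sigma^2s)$ in pure privacy. Put
$$\xi=\frac{aR}{\sigma^2},\qquad S=\min\Big\{T,\Big\lceil\frac Ra\Big\rceil,\Big\lceil\frac{18R^2}{\sigma^2}\Big\rceil\Big\},\tag{2}$$
$$\epsilon_{\rm pure}=\xi\,(29+9\log S),\qquad \epsilon_\delta=72\,\xi\log\Big(1+\frac{\sigma\sqrt{S\log(1/\delta)}}R\Big).$$

**Theorem 1.** Under Assumption 1, $w_T$ and $w'_T$ are $(\epsilon_{\rm pure},0)$-close. They are also $(\epsilon_\delta,\delta)$-close for every $\delta\in(0,\frac12]$ such that $\epsilon_\delta\le\log(1/\delta)$.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $T\ge1$, $a\le R/8$, $\sigma\le\min\{R/12,R/\sqrt d\}$ and $0\le\delta\le e^{-16}$. Some pair of iterations satisfying Assumption 1 has $(\epsilon,\delta)$-close outputs only if
$$\epsilon+\sqrt\delta\ \ge\ c\min\{\epsilon_{\rm pure},\ \epsilon_\delta,\ \log(1/\delta)\}.$$
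For $\delta=0$ this reads $\epsilon\ge c\,\epsilon_{\rm pure}$.

**Remark 1.** As $\delta$ decreases, the bound passes through three regimes. It starts at the usual Gaussian value $a\sqrt{S\log(1/\delta)}/\sigma$, then grows only like $\log\log(1/\delta)$, and finally stops at $\epsilon_{\rm pure}$. Since $S\le19R^2/\sigma^2$, we have $\epsilon_\delta=O(\xi\log\log(1/\delta))$ for small $\delta$ and all $T$. For $\xi\le1$, the proviso of Theorem 1 holds once $\delta$ is below an absolute constant.

In our notation, the time-uniform bound of [Altschuler and Talwar, 2022] on the Rényi divergence of order $\alpha$ is $O(\alpha\xi)$, and their lower bound assumes $\xi\gtrsim1$. Theorem 1 gives $\min\{\epsilon_{\rm pure},\alpha\epsilon_{\rm pure}^2/2\}$, by the conversion of [Bun and Steinke, 2016]. This is smaller at large orders and at small $\xi$.

## 4 Fixed Loss Case

The example behind Theorem 2 is a linear loss with a public, time-varying weight decay. It shows that nonexpansiveness alone cannot remove the factor $\log S$, which would then enter the population error. To avoid that factor, we use the fact that every step descends the same function.

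**Assumption 2:** Each $\ell(\cdot;z,z')$ is convex and $\beta$-smooth on $\mathbb R^d$, with gradient norm at most $G$ on $\mathcal C$. The diameter of $\mathcal C$ is at most $R$.

The idea is as follows. Conditioned on an unlikely output, the iteration reaches it by approximately running gradient descent backwards. Along such a path, the conditional mean of the noise is about twice the displacement. The privacy loss then becomes a line integral of the gradient of $L(\cdot;D')-L(\cdot;D)$, which depends only on the endpoints. The proof makes this precise on each dyadic range of lags and sums the errors.

**Theorem 3.** Under Assumption 2, let $\eta\le\min\{\frac1{2\beta},\frac RG\}$ and $\sigma\sqrt d\le R$. Define $\xi$ and $S$ by (2) with $a=4\eta G/n$. The last iterate of (1) with $\phi_t(w)=w-\eta\nabla L(w;D)$ is $\epsilon$-DP for
$$\epsilon=O\Big(\xi\Big[\log\Big(e+\frac{\beta R}G\Big)+\sqrt{\eta\beta}\,\log S+\log\Big(1+\frac{S\sigma^2d}{R^2}\Big)\Big]\Big).$$

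The last term in the bracket is at most $\log(1+19d)$ for every $T$. With the parameters below, the last two terms are both $O(1)$.

---
**Algorithm 1** Gaussian Gradient Perturbation with a Random Iterate

**Input:** dataset $D$, accuracy parameter $\rho$, horizon $T$, data-independent $w_0\in\mathcal C$.

1. Set $\eta=\frac R{G\rho T}$ and $\sigma=\frac R{\sqrt{Td}}$. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
2. For $t=1,\dots,\tau$, let $w_t=\Pi(w_{t-1}-\eta\nabla L(w_{t-1};D)+\zeta_t)$ with $\zeta_t\sim\mathcal N(0,\sigma^2I_d)$.
3. Return $w_\tau$.
---

**Theorem 4.** Under Assumption 2, let $n^{-1/2}\le\rho\le1$. Let $T$ be any integer with $T\ge\rho^{-2}$ and $T\ge\frac{2\beta R}{G\rho}\log^2(eT)$. Then Algorithm 1 is $\epsilon$-DP with $\epsilon=O\big(\frac d{n\rho}\log(e+\frac{\beta R}G)\big)$, and for $D\sim\mathcal P^n$,
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(w_\tau)\le10\,GR\rho .$$
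Hence, for any target $\epsilon>0$, a suitable $\rho$ (or the output $w_0$, if $\rho>1$ would be needed) gives $\epsilon$-DP and expected population error
$$O\Big(GR\Big(\frac1{\sqrt n}+\frac{d\log(e+\beta R/G)}{n\epsilon}\Big)\Big).$$

**Remark 2.** For $\epsilon\le1$, the lower bound is $\Omega(GR\min\{1,\frac1{\sqrt n}+\frac d{n\epsilon}\})$ [Bassily *et al.*, 2014; Bassily *et al.*, 2019]. So Theorem 4 is optimal when $\beta R/G=O(1)$, as in the examples of Section 2.

With $T\approx\rho^{-2}$, the step size is about $R/(G\sqrt T)$ and the gradient noise is about $G/\sqrt d$ per coordinate. Up to constants, these are the values used in the proof of Theorem 2 of [Xue *et al.*, 2021] when the privacy term dominates. Thus a run tuned for $(\epsilon,\delta)$-DP also achieves the optimal pure-DP trade-off, at a correspondingly larger $\epsilon$.

Two limitations remain. We return a random iterate where they return the average, and our theorems do not cover the average. We also do not know whether the factor $\log(e+\beta R/G)$ is necessary for this algorithm.

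## A More Definitions

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. A map is *nonexpansive* if it is 1-Lipschitz. We use the following standard facts.

**Projections.** The map $\Pi$ is nonexpansive and monotone. For $y\in\mathcal C$, $\langle z-\Pi z,\,y-\Pi z\rangle\le0$. For $c\ge0$, $\Pi(\Pi z+c(z-\Pi z))=\Pi z$.

**Relative entropy.** For bounded $g$ and probability measures $P,Q$, we have $\log\mathbb E_Pe^g\ge\mathbb E_Qg-\mathrm{KL}(Q\|P)$, with equality when $dQ/dP\propto e^g$. A distribution with mean $v$ has relative entropy at least $\|v\|^2/(2\sigma^2)$ with respect to $\mathcal N(0,\sigma^2I_d)$, with equality for $\mathcal N(v,\sigma^2I_d)$.

## B Related Work

Earlier approaches to pure-DP convex learning fall into three groups. The first samples from the exponential mechanism [Bassily *et al.*, 2014], either with a sampler designed for multiplicative accuracy [Mangoubi and Vishnoi, 2022] or as the stationary law of a continuous diffusion [Ganesh *et al.*, 2023]. The second combines the localization method of [Feldman *et al.*, 2020] with Laplace-type noise [Xue *et al.*, 2021; Asi *et al.*, 2021]. The third post-processes an $(\epsilon,\delta)$-DP output with extra randomness [Lin *et al.*, 2025]. The optimal rate was therefore known to be attainable. What is new here is that an ordinary iterate of the discrete Gaussian method attains it. A single Gaussian truncated to a bounded region was known to be purely private [Chen and Hale, 2024], but composing one-step bounds loses a factor of $T$.

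Privacy amplification by iteration is due to [Feldman *et al.*, 2018]. Time-uniform bounds were proved for strongly convex losses by [Chourasia *et al.*, 2021] and for bounded domains by [Altschuler and Talwar, 2022]. [Bok *et al.*, 2024] sharpened them in $f$-DP, and [Bravo *et al.*, 2025] weakened the smoothness assumption. Another line uses one-step contraction coefficients [Balle *et al.*, 2019; Asoodeh and Diaz, 2023]. For Gaussian noise, these coefficients are exponentially close to 1 when $\sigma\ll R$.

We borrow two ideas. Lemma 2 below follows from the dual form of the bound of [Feldman *et al.*, 2018]. It is a discrete relative of the Harnack inequality of [Wang, 1997] and the gradient estimate of [Hamilton, 1993]. Also, the principle that rare fluctuations of a gradient system reverse its relaxation is classical in continuous time [Onsager and Machlup, 1953; Freidlin and Wentzell, 2012]. Theorem 3 needs a non-asymptotic version for a projected discrete chain, which need not be reversible.

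## C Omitted Proofs

### C.1 Proof of Lemma 1

**Lemma 2.** *If $f$ has oscillation at most $M$, then $\sigma^2\log U_s$ is $\sigma\sqrt{2M/s}$-Lipschitz on $\mathbb R^d$.*

*Proof.* Write $U_s[f]$ to show the dependence on $f$. Fix $p>1$ and let $K=\frac p{2(p-1)\sigma^2}$. We claim that
$$U_s[f](m)^p\le U_s[f^p](m')\,e^{K\|m-m'\|^2/s}.\tag{3}$$
For $g\ge0$, a Gaussian change of measure and Hölder's inequality give
$$(\mathbb E\,g(m+\zeta))^p\le e^{K\|v\|^2}\,\mathbb E\,g(m-v+\zeta)^p.$$
Take $g=u_{s-1}\circ\Pi$ and $v=(m-m')/s$. For $s=1$ this is (3).

For $s>1$, the images of $m-v+\zeta$ and $m'+\zeta$ under $\phi_{T-s+2}\circ\Pi$ are within $\frac{s-1}s\|m-m'\|$ of each other. Apply (3) for $s-1$ inside the expectation. Since $\frac1{s^2}+\frac{s-1}{s^2}=\frac1s$, the claim follows.

Next, $U_s[f^p]\le(\sup f)^{p-1}U_s[f]\le e^{(p-1)M}U_s[f]^p$. Therefore
$$\log U_s(m)-\log U_s(m')\le(p-1)M+\frac{\|m-m'\|^2}{2(p-1)\sigma^2s}.$$
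Taking the infimum over $p>1$ finishes the proof. □

**Lemma 3.** *For every test function, $\sigma^2\log U_1$ is $3R$-Lipschitz on $\mathcal C^+$.*

*Proof.* Fix $m\in\mathcal C^+$. Let $\nu$ have density proportional to $g(z)=f(\Pi z)e^{-\|z-m\|^2/(2\sigma^2)}$. Then $\sigma^2\nabla\log U_1(m)=\mathbb E_\nu[z-m]$.

For $0<c<1$, let $A_cz=cz+(1-c)\Pi z$. Monotonicity of $\Pi$ gives $\|A_cz-A_cz'\|\ge c\|z-z'\|$. The inverse of $A_c$ is thus $c^{-1}$-Lipschitz, and so $\int g\circ A_c\le c^{-d}\int g$. As $\Pi A_cz=\Pi z$, this says
$$\mathbb E_\nu\exp\frac{\|z-m\|^2-\|A_cz-m\|^2}{2\sigma^2}\le c^{-d}.$$
Apply Jensen's inequality, divide by $1-c$ and let $c\to1$. We obtain $\mathbb E_\nu\langle z-m,z-\Pi z\rangle\le\sigma^2d$.

Since $\|\Pi z-m\|\le2R$, the number $X=(\mathbb E_\nu\|z-m\|^2)^{1/2}$ satisfies $X^2\le\sigma^2d+2RX$. Hence $X\le\sigma\sqrt d+2R\le3R$. This bounds the gradient on the convex set $\mathcal C^+$. □

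*Proof of Lemma 1.* The second bound in $k_s$ is Lemma 2. We prove the first by induction on $s$, starting from Lemma 3.

Let $s\ge2$ and $j=\lfloor s/2\rfloor$, so that $j(s-j)\ge2s^2/9$. The maps $\phi_t$ are nonexpansive and take values in $\mathcal C^+$. By induction, $u_j$ therefore has oscillation at most $9R^2/(\sigma^2j)$. Apply Lemma 2 to the test function $u_j$ and the preceding $s-j$ steps. The Lipschitz constant of $\sigma^2\log U_s$ is at most
$$\sigma\sqrt{\frac{18R^2}{\sigma^2j(s-j)}}\le\frac{9R}s.\qquad\square$$

### C.2 Proof of Theorem 1

Let $\kappa_s\le k_s$ be the Lipschitz constant of $\sigma^2\log U_s$ on $\mathcal C^+$. Put $N=\lceil18R^2/\sigma^2\rceil\le19R^2/\sigma^2$.

**Lemma 4.** $\sum_{N<s\le T}\kappa_s\le20R$.

*Proof.* Let $P$ be the expectation operator of any $N$ consecutive steps. Lemma 1 gives $\min Pg\ge e^{-1/2}\max Pg$ for test functions $g$, and by a limit for all bounded $g\ge0$.

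Let $o_j=\max u_{jN}/\min u_{jN}-1$. Then $o_1\le e^{1/2}-1\le0.65$. Taking $g=u_{jN}-\min u_{jN}$ gives $o_{j+1}\le(1-e^{-1/2})o_j\le0.4\,o_j$.

For $(j+1)N<s\le(j+2)N$, Lemma 2 applied to $u_{jN}$ gives $\kappa_s\le\sigma\sqrt{2o_j/N}$. Using $\kappa_s\le9R/s$ for $N<s\le2N$, the sum is at most
$$9R\log2+\sqrt{38}\,R\,\frac{\sqrt{0.65}}{1-\sqrt{0.4}}\le20R.\qquad\square$$

Let $E_s=\mathbb E\,u_s(w'_{T-s})$. This is the mean of $f$ when the last $s$ steps use $\phi_t$ and the earlier steps use $\phi_t'$. In particular, $E_0=\mathbb Ef(w_T')$ and $E_T=\mathbb Ef(w_T)$. With $t=T-s+1$,
$$E_s=\mathbb E\,U_s(\phi_t(w'_{t-1})),\qquad E_{s-1}=\mathbb E\,U_s(\phi'_t(w'_{t-1})).$$
Hence $|\log(E_s/E_{s-1})|\le a\kappa_s/\sigma^2$. Both $E_S$ and $E_T$ are averages of $u_S$, so also $|\log(E_T/E_S)|\le Rk_S/\sigma^2$. Together with Lemma 4, this gives for $0\le J\le S$
$$\sigma^2\Big|\log\frac{E_T}{E_J}\Big|\le a\sum_{J<s\le S}k_s+\begin{cases}0&\text{if }S=T,\\ Rk_S&\text{if }S=\lceil R/a\rceil,\\ 20aR&\text{if }S=N.\end{cases}\tag{4}$$

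**The case $\delta=0$.** The last term of (4) is always at most $20aR$, and $\sum_{s\le S}k_s\le9R(1+\log S)$. So $|\log(E_T/E_0)|\le\epsilon_{\rm pure}$ for every test function. Take $f=\mathbf 1_A+\gamma$ and let $\gamma\downarrow0$.

**The case $\delta>0$.** Take $f=\mathbf 1_A+\delta^2$, whose oscillation is at most $M=3\log(1/\delta)\ge2$. From $\min\{x,y\}\le2/(x^{-1}+y^{-1})$ we get
$$\sum_{s\le S}k_s\le\int_0^S\frac{2\,ds}{\frac s{9R}+\frac{\sqrt s}{\sigma\sqrt{2M}}}=36R\log\Big(1+\frac{\sigma\sqrt{2MS}}{9R}\Big)=:B.$$
The last term of (4) is at most $aB$. Indeed, if $S=\lceil R/a\rceil$, then $Rk_S\le aSk_S\le aB$. If $S=N$, then $B\ge36R\log(1+\sqrt{72}/9)\ge20R$.

Thus $|\log(E_T/E_0)|\le2aB/\sigma^2\le\epsilon_\delta$. Since $e^{\epsilon_\delta}\le1/\delta$,
$$\Pr(w_T\in A)\le e^{\epsilon_\delta}\big(\Pr(w_T'\in A)+\delta^2\big)\le e^{\epsilon_\delta}\Pr(w'_T\in A)+\delta.$$
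The reverse inequality is proved in the same way. □

### C.3 Proof of Theorem 2

Let $S_1=\lfloor\min\{T,\frac R{8a},\frac{R^2}{128\sigma^2}\}\rfloor\ge1$, and note that $S\lesssim S_1$. We take $\mathcal C$ to be a segment $[-r/2,r/2]$ on the first axis. The projection discards the other coordinates, so we may work in dimension one.

**Lemma 5.** *Let $k\in\{1,\dots,S_1\}$, $r\le R$ and $0<a'\le a$ satisfy $8a'S_1\le r$ and $128\sigma^2S_1\le r^2$. There are $\gamma_t\in[0,1]$ and a test function $f$ of oscillation $r^2/(16\sigma^2k)$ such that the maps $\phi_t(w)=\gamma_tw$ and $\phi'_t(w)=\gamma_tw+a'$ give*
$$\log\frac{\mathbb Ef(w'_T)}{\mathbb Ef(w_T)}\ge\frac{a'r}{64\sigma^2}\Big(1+\log\frac{S_1+1}{k+1}\Big).$$

*Proof.* Let $c_s=\min\{1,k/s\}$, $\theta=r/(16\sigma^2k)$ and $f(w)=e^{\theta w}$. In this proof we index steps by lag. At lag $s$, use the multiplier $c_{s+1}/c_s$ if $s<S_1$, and $0$ otherwise.

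For $b\in[0,a']$, run the iteration with additive drift $b$, and let $W_j$ be the state after the step of lag $j\le S_1$. The output is $W_1$. Without projections, the state would be
$$Y_j=\sum_{s=j}^{S_1}\frac{c_s}{c_j}(b+\zeta_s).$$
Let $\mathcal E$ be the event that $|Y_j|<r/2$ for all $j\le S_1$. The output is Lipschitz and nondecreasing in $b$. On $\mathcal E$ it equals $Y_1$ and has derivative $\sum_{s\le S_1}c_s$. So, for almost every $b$,
$$\frac d{db}\log\mathbb Ee^{\theta W_1}\ge\theta\Big(\sum_{s\le S_1}c_s\Big)\frac{\mathbb E[e^{\theta Y_1}\mathbf 1_{\mathcal E}]}{\mathbb Ee^{\theta W_1}}.\tag{5}$$

We first bound the denominator. Since $|\Pi z|\le|z|$, for $j<S_1$ we have
$$\mathbb E\cosh(\theta c_jW_j)\le e^{\theta^2c_j^2\sigma^2/2+\theta c_jb}\,\mathbb E\cosh(\theta c_{j+1}W_{j+1}).$$
For $j=S_1$ the same holds with the last factor replaced by 1. Multiplying these bounds gives $\mathbb Ee^{\theta W_1}\le2\,\mathbb E\cosh(\theta W_1)\le2\,\mathbb Ee^{\theta Y_1}$.

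For the numerator, tilt the noise by $e^{\theta Y_1}$. Then $\zeta_s=\theta\sigma^2c_s+\bar\zeta_s$, with independent $\bar\zeta_s\sim\mathcal N(0,\sigma^2)$. Because $\sum_{s\ge j}c_s^2/c_j\le2k$, the mean of $Y_j$ lies between $0$ and $2k\theta\sigma^2+a'S_1\le r/4$. By Abel summation, its centered part is at most $2\max_{i\le S_1}|\sum_{s\le i}\bar\zeta_s|$ in absolute value. Kolmogorov's inequality shows that $\mathcal E$ has tilted probability at least $1-64S_1\sigma^2/r^2\ge\frac12$.

The ratio in (5) is therefore at least $\frac14$. Integrate over $b$ and use $\sum_{s\le S_1}c_s\ge k(1+\log\frac{S_1+1}{k+1})$. □

These maps satisfy Assumption 1. Let $M=\frac12\log(1/\delta)\in[8,\infty]$. If the outputs are $(\epsilon,\delta)$-close and $f$ has oscillation at most $M$, then
$$\mathbb Ef(w_T')\le e^\epsilon\,\mathbb Ef(w_T)+\delta\sup f\le(e^\epsilon+\sqrt\delta)\,\mathbb Ef(w_T).$$
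In that case $\epsilon+\sqrt\delta$ is at least the bound of Lemma 5. Put $X=\sigma^2MS_1/R^2$.

If $X\ge\frac1{16}$, take $r=R$, $a'=a$ and $k=\max\{1,\lceil\frac{R^2}{16\sigma^2M}\rceil\}\le S_1$. When $k=1$, which includes $\delta=0$, the bound is $\gtrsim\xi(1+\log S_1)\gtrsim\epsilon_{\rm pure}$. When $k>1$, we have $k+1\le\frac{3R^2}{16\sigma^2M}$. The bound is then $\gtrsim\xi(1+\log\max\{1,X\})\gtrsim\epsilon_\delta$.

If $X<\frac1{16}$, take $r=4\sigma\sqrt{MS_1}$, $k=S_1$ and $a'=\min\{a,\frac r{8S_1}\}$. The hypotheses of Lemma 5 hold because $M\ge8$. The bound equals
$$\min\Big\{\frac{a\sqrt{MS_1}}{16\sigma},\frac M{32}\Big\}\gtrsim\min\{\epsilon_\delta,\log(1/\delta)\}.$$
In both cases the oscillation is at most $M$. □

### C.4 Proof of Theorem 3

Fix neighboring datasets $D,D'$ and write
$$F=\eta L(\cdot;D),\quad\Delta=\eta L(\cdot;D')-\eta L(\cdot;D),\quad\lambda=\eta\beta\le\tfrac12,\quad\chi=\beta R/G.$$
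Add a constant to $F$ so that $\min_{\mathcal C}F=0$. The two maps are $\phi=\mathrm{id}-\nabla F$ and $\phi'=\phi-\nabla\Delta$, and they satisfy Assumption 1. The function $F$ is convex and $\lambda$-smooth. On $\mathcal C$, $\|\nabla\Delta\|\le a$, and $\nabla\Delta$ is Lipschitz with constant $4\eta\beta/n=a\chi/R$.

**Step 1: reduction to a short run.** Let $J=\min\{S,\lfloor R^2/(\sigma^2d)\rfloor\}\ge1$. By (4),
$$|\log(E_T/E_J)|\le\xi\big(9\log(S/J)+20\big)\lesssim\xi\big(1+\log(1+S\sigma^2d/R^2)\big).$$
To compare $E_J$ with $E_0$, condition on $w'_{T-J}$. This leaves two runs of $J$ steps from a common point. Renaming $J$ as $T$, we may assume that $\sigma^2d\le R^2/T$ and $aT\le R+a\le3R$. By the symmetry between $D$ and $D'$, it suffices to show that every test function satisfies
$$\sigma^2\log\frac{\mathbb Ef(w_T)}{\mathbb Ef(w_T')}\lesssim aR\big(\log(e+\chi)+\sqrt\lambda\log T\big).\tag{6}$$

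**Step 2: tilting.** Let $Q$ be the law of the noise reweighted by $f(w_T)/\mathbb Ef(w_T)$, and let $v_t=\mathbb E_Q[\zeta_t\mid\zeta_1,\dots,\zeta_{t-1}]$. Shifting the Gaussian mean at each step gives
$$\frac{\mathbb Ef(w_T')}{\mathbb Ef(w_T)}=\mathbb E_Q\exp\Big(-\frac1{\sigma^2}\sum_t\Big[\langle\zeta_t,\nabla\Delta(w_{t-1})\rangle+\tfrac12\|\nabla\Delta(w_{t-1})\|^2\Big]\Big).$$
By Jensen's inequality, the left side of (6) is at most
$$\sum_{t=1}^T\mathbb E_Q\langle v_t,\nabla\Delta(w_{t-1})\rangle+\tfrac32aR.\tag{7}$$

Suppose step $t$ has lag $l$, and put $m=\phi(w_{t-1})$. Under $Q$ and given the past, $\zeta_t$ has density $g(z)=u_{l-1}(\Pi(m+z))/U_l(m)$ with respect to the Gaussian. Hence $v_t=\sigma^2\nabla\log U_l(m)$.

For $l\ge2$, the function $g$ is Lipschitz, and Gaussian integration by parts gives $\mathbb E_Q\|\zeta_t\|^2=\sigma^2d+\sigma^2\mathbb E_Q\langle\zeta_t,\nabla\log g(\zeta_t)\rangle$. Lemma 1 now yields
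$$\|v_t\|\le\frac{9R}l\quad(l\ge1),\qquad(\mathbb E_Q\|\zeta_t\|^2)^{1/2}\le\sigma\sqrt d+\frac{9R}{l-1}\quad(l\ge2).\tag{8}$$

**Step 3: a noiseless path.** Fix a power of two $s\le T/16$ and put
$$h=\lceil\sqrt{sT}/4\rceil,\qquad\omega=(s/T)^{1/4}+s^{-1/2}\le\tfrac32.$$
Then $s\le h\le\sqrt{sT}/2$, $s+2h\le T$ and $1/h\le4\omega/s$.

Consider the *window* of steps with lags $s+2h,\dots,s+1$. In Steps 3–7 we number these steps $i=1,\dots,2h$, and $w_0$ denotes the state at the start of the window. Let $\mathcal B$ consist of the last $s$ of them, whose lags are $2s,\dots,s+1$. By (8),
$$V:=\sum_{i=1}^{2h}\|v_i\|^2\le\frac{81R^2}s,\qquad\|v_i\|\le\frac{9R}h\ \text{ for }i\le h,\qquad\|v_i\|\le\frac{9R}s\ \text{ for all }i.$$

Define $x_0=w_0$ and $x_i=\Pi(\phi(x_{i-1})+v_i)$. We call this the noiseless path with *controls* $v_i$. The vectors $\zeta_i-v_i$ are martingale differences under $Q$, so nonexpansiveness gives
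$$\mathbb E_Q\|w_i-x_i\|^2\le\mathbb E_Q\|w_{i-1}-x_{i-1}\|^2+\mathbb E_Q\|\zeta_i\|^2.$$
With (8) and $\sigma^2d\le R^2/T$, we obtain for all $i\le2h$
$$\mathbb E_Q\|w_i-x_i\|\le\big(4h\sigma^2d+324R^2/s\big)^{1/2}\le18R\omega.\tag{9}$$

Put $p_i=x_i-x_{i-1}$, $q_i=2p_i-v_i$ and $y=x_{2h}$. The next three steps show that the defects $q_i$ are small on $\mathcal B$.

**Step 4: a lower bound on $V$.** We have $v_i-p_i=\nabla F(x_{i-1})+n_i$, where $n_i$ is the residual of the projection. Thus $\langle n_i,x_i-x\rangle\ge0$ for all $x\in\mathcal C$. By smoothness,
$$\langle v_i-p_i,p_i\rangle\ge F(x_i)-F(x_{i-1})-\tfrac\lambda2\|p_i\|^2.\tag{10}$$
Since $4\langle v_i-p_i,p_i\rangle=\|v_i\|^2-\|q_i\|^2$ and $2\|p_i\|^2\le\|v_i\|^2+\|q_i\|^2$, it follows that
$$4\big(F(x_i)-F(x_{i-1})\big)\le(1+\lambda)\|v_i\|^2-(1-\lambda)\|q_i\|^2.\tag{11}$$

Let $x^*$ minimize $F$ on $\mathcal C$. Smoothness and convexity give $F(x_i)\le\langle\nabla F(x_{i-1}),x_i-x^*\rangle+\frac\lambda2\|p_i\|^2$. Substituting $\nabla F(x_{i-1})=v_i-p_i-n_i$ yields
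$$F(x_i)\le R\|v_i\|+\tfrac12\big(\|x_{i-1}-x^*\|^2-\|x_i-x^*\|^2\big).\tag{12}$$
Averaging (12) over $i\le h$ shows that $F(x_{i_0})\le10R^2/h$ for some $i_0\le h$. Sum (11) over $i>i_0$, a range that contains $\mathcal B$:
$$4F(y)+(1-\lambda)\sum_{i\in\mathcal B}\|q_i\|^2\le(1+\lambda)V+\frac{40R^2}h.\tag{13}$$
In particular, $F(y)\lesssim R^2/s$ and $\sum_{\mathcal B}\|p_i\|^2\lesssim R^2/s$ for every outcome.

**Step 5: a competing path.** Run projected gradient descent from $y$. That is, let $y_0=y$, $y_j=\Pi\phi(y_{j-1})$ and $r_j=\|y_j-y_{j-1}\|$. The $r_j$ are nonincreasing, by nonexpansiveness. With zero controls, (10) and (12) give
$$(1-\tfrac\lambda2)\,r_j^2\le F(y_{j-1})-F(y_j),\qquad F(y_j)\le\frac{R^2}{2j}.$$
Hence $\sum_jr_j^2\le(1+\lambda)F(y)$ and $r_1\lesssim R/\sqrt s$. Summing the first inequality over $\lfloor h/2\rfloor<j\le h$ gives $r_h\le2R/h$ when $h\ge2$. For $h=1$ this bound is trivial.

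Now traverse this trajectory backwards. Let $\bar x_i=y_{2h+1-i}$ for $0\le i\le2h$. For $i\ge1$ and $j=2h+1-i$, put $g_i=\phi(y_{j-1})-\phi(y_{j+1})$. Then
$$\Pi(\phi(\bar x_{i-1})+g_i)=\Pi\phi(y_{j-1})=\bar x_i,\qquad\|g_i\|\le r_j+r_{j+1}.$$
So $\sum_i\|g_i\|^2\le4(1+\lambda)F(y)$, and $\|g_i\|\le4R/h$ for $i\le h$.

To join this path from $x_0$, let $\tilde x$ be the noiseless path from $x_0$ with controls
$$\tilde v_i=g_i+\frac{\phi(\bar x_{i-1})-\phi(\tilde x_{i-1})}{h+1-i}\quad(i\le h),\qquad\tilde v_i=g_i\quad(i>h).$$
By induction, $\|\tilde x_i-\bar x_i\|\le R(h-i)/h$ for $i\le h$, and each correction has norm at most $R/h$. Therefore $\tilde x_{2h}=y_1$ and
$$\tilde V:=\sum_i\|\tilde v_i\|^2\le4(1+\lambda)F(y)+\frac{9R^2}h.\tag{14}$$

**Step 6: the controls $v_i$ are nearly optimal.** Let $H=\sigma^2\log u_s$, which is $9R/s$-Lipschitz. Let $\Phi=\sigma^2\log u_{s+2h}$, so that $\Phi(x)=\sigma^2\log\mathbb E[e^{H(w_{2h})/\sigma^2}\mid w_0=x]$.

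Given the history before the window, $Q$ reweights the window's noise in proportion to $e^{H(w_{2h})/\sigma^2}$. The facts in Appendix A, the chain rule for relative entropy and (9) give
$$\mathbb E_Q\Phi(x_0)\le\mathbb E_Q\big[H(w_{2h})-\tfrac12V\big]\le\mathbb E_Q\big[H(y)-\tfrac12V\big]+O(R^2\omega/s).\tag{15}$$

Conversely, fix $x_0$ and any deterministic controls $b_1,\dots,b_{2h}$, with noiseless endpoint $x^b$. If the noise at step $i$ is $\mathcal N(b_i,\sigma^2I_d)$, the argument for (9) puts the endpoint within expected distance $\sigma\sqrt{2hd}\le R\omega$ of $x^b$. The variational inequality of Appendix A gives
$$\Phi(x_0)\ge H(x^b)-\tfrac12\sum_i\|b_i\|^2-9R^2\omega/s.$$
This inequality is deterministic and holds for all $b$. We may therefore apply it to $b=\tilde v$ separately for each outcome. As $\|y_1-y\|\lesssim R\omega$, we get
$$\Phi(x_0)\ge H(y)-\tfrac12\tilde V-O(R^2\omega/s).$$
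Comparison with (15) yields $\mathbb E_Q[V-\tilde V]\lesssim R^2\omega/s$. By (13) and (14),
$$(1-\lambda)\sum_{i\in\mathcal B}\|q_i\|^2\le(V-\tilde V)+\lambda V+4\lambda F(y)+\frac{49R^2}h.$$
The right side has mean at most $O((\lambda+\omega)R^2/s)$. By the Cauchy–Schwarz inequality,
$$\mathbb E_Q\sum_{i\in\mathcal B}\|q_i\|\lesssim R\sqrt{\lambda+\omega}.\tag{16}$$

**Step 7: one block.** Let $I_s=\mathbb E_Q\sum_{i\in\mathcal B}\langle v_i,\nabla\Delta(w_{i-1})\rangle$. We make four replacements in turn.

1. Replace $w_{i-1}$ by $x_{i-1}$. By (9), the error is $O(aR\chi\omega)$.
2. Replace $v_i$ by $2p_i$. By (16), the error is $O(aR\sqrt{\lambda+\omega})$.
3. Replace $\langle p_i,\nabla\Delta(x_{i-1})\rangle$ by $\Delta(x_i)-\Delta(x_{i-1})$. Since $\sum_{\mathcal B}\|p_i\|^2\lesssim R^2/s$, the error is $O(aR\chi/s)$.
4. The sum now telescopes. Replace $x$ by $w$ at its two ends. By (9), the error is $O(aR\omega)$.

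In the original time index, the result is $I_s'=2\,\mathbb E_Q[\Delta(w_{T-s})-\Delta(w_{T-2s})]$. We also have the trivial bounds $|I_s|\le9aR$ and $|I_s'|\le2aR$. Hence
$$|I_s-I_s'|\lesssim aR\Big(\sqrt\lambda+\min\big\{1,\ (1+\chi)\big((s/T)^{1/8}+s^{-1/4}\big)\big\}\Big).\tag{17}$$

**Step 8: summing the blocks.** Sum over the powers of two $s\le T/16$. The terms $I_s'$ telescope to at most $2aR$. There are $O(\log T)$ blocks. The minima in (17) are bounded by two geometric sequences truncated at 1, so they add up to $O(\log(e+\chi))$.

Every lag outside these blocks equals 1 or exceeds $T/16$. By (8), such lags contribute $O(aR)$ to (7). This proves (6), and with it the theorem. □

### C.5 Proof of Theorem 4

**Privacy.** The parameters satisfy
$$\eta G=\frac R{\rho T}\le R,\qquad\eta\beta\le\frac1{2\log^2(eT)},\qquad\frac{T\sigma^2d}{R^2}=1,\qquad\xi=\frac{4\eta GR}{n\sigma^2}=\frac{4d}{n\rho}.$$
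For each fixed $\tau\ge1$, apply Theorem 3 with horizon $\tau$. Since $S\le T$, it gives $\epsilon=O(\frac d{n\rho}\log(e+\frac{\beta R}G))$. For $\tau=0$, the output does not depend on the data. As $\tau$ is independent of the data, the mixture has the same guarantee.

**Utility.** Let $w^*$ minimize $L_{\mathcal P}$ on $\mathcal C$. Convexity and nonexpansiveness of $\Pi$ give
$$\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-2\eta\,\mathbb E[L(w_t;D)-L(w^*;D)]+\eta^2G^2+\sigma^2d.$$
Summing over $0\le t<T$,
$$\mathbb E\,L(w_\tau;D)-L_{\mathcal P}(w^*)\le\frac{R^2}{2\eta T}+\frac{\eta G^2}2+\frac{\sigma^2d}{2\eta}\le\tfrac32GR\rho.$$

For the generalization error, we use the stability argument of [Hardt *et al.*, 2016; Xue *et al.*, 2021]. Replace $z_1,z_2$ by independent copies, and run the algorithm with the same $\tau$ and the same noise to obtain $\hat w_\tau$. Then $\|w_\tau-\hat w_\tau\|\le2aT$, and $\hat w_\tau$ is independent of $(z_1,z_2)$. By symmetry among the records,
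$$\mathbb E[L_{\mathcal P}(w_\tau)-L(w_\tau;D)]=\mathbb E[\ell(\hat w_\tau;z_1,z_2)-\ell(w_\tau;z_1,z_2)]\le2GaT=\frac{8GR}{n\rho}\le8GR\rho.$$
The two bounds add up to less than $10\,GR\rho$.

Finally, given $\epsilon$, take $\rho=\max\{n^{-1/2},\,C\,d\log(e+\beta R/G)/(n\epsilon)\}$ for a large absolute constant $C$. If this exceeds 1, return $w_0$, whose error is at most $GR\le GR\rho$. □
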